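# Deducing Quantum Truth from Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ agents each hold a $d$-level part of an unknown quantum state, and that each reports through an unknown noisy channel, such as an uncalibrated measurement. Can the state be inferred from the reports? For classical data, Nötzel and Swetly showed that three copies under independent invertible noise suffice. They left open the quantum case and the question of stability.

Quantum states cannot be copied. We show that much less redundancy is needed: the state only has to have a small kernel. Let $c$ be the dimension of the kernel, let $K\ge4$, and exclude the case of four qubits. Then almost every state is determined together with all $K$ channels, up to local unitaries and a global transposition, if and only if
$$c^2>K(d^2-1)^2 .$$
The channels need only be injective, and the inversion is Lipschitz stable. For $K$ qubits, a kernel of dimension just above $3\sqrt K$ suffices, in a space of dimension $2^K$. For four qubits, and for three agents with $d\ge3$ and $c\ge2(d^2-1)$, we prove that only finitely many explanations remain.

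## I. Introduction

How little do we have to know about a quantum source in order to identify it with instruments that nobody has calibrated?

An instrument is normally calibrated on known states, and states become known through calibrated instruments. Nötzel and Swetly [1] break this circle for classical sources. In their *dependent component systems*, an event is drawn from an unknown distribution $p$, and copies of it pass through $K$ unknown, independent, invertible channels. For $K\ge3$ the joint output determines $p$ and the channels up to a relabelling of the events.

This model has no literal quantum version, since noncommuting states cannot be broadcast [2]. One feature of it does carry over. Copying confines the joint state of the agents to a proper subspace, and noise moves the state out of that subspace. We keep only this feature. The events are encoded in unknown orthonormal vectors $\psi_1,\dots,\psi_r\in(\mathbb C^d)^{\otimes K}$, so that the source emits
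$$\rho=\sum_{x=1}^r p(x)\,\psi_x\psi_x^\dagger .$$
Each agent then applies an unknown channel. There is no trusted gate and no known probe state, and the noise may be arbitrarily strong.

*Our main result is that, for four or more agents (four qubits excepted), the output determines $p$, the state $\rho$ and every channel up to the obvious symmetries, for almost every $\rho$ of rank $r$, exactly when $r<d^K-\sqrt K\,(d^2-1)$.*

For ten qubits this allows every rank up to $1014$ out of $1024$. The source can therefore be very far from pure. If the channels are informationally complete measurements, the only datum is one joint probability distribution, obtained with one setting per agent.

**Outline of the paper.** Section II fixes notation and counts parameters. Section III contains the definitions, and Section IV states the results. Section V proves them in the same order. The appendix (Section VI) treats estimation from finitely many samples, and Section VII lists what remains open.

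### A. Historical notes and connections to other approaches

The classical theorem of [1] is closely related to the uniqueness of three-way tensor decompositions [3], [4]. Those results rest on a short decomposition into product terms, which our sources do not have.

On the quantum side, the closest work is on self-calibrating or blind tomography, which goes back at least to [5]. Roth, Wilkens, Hangleiter and Eisert [6] proposed low rank as the assumption that breaks the circle of calibration. They prove recovery when the calibration parameters enter linearly and the measurement operators are random. The approach has since been demonstrated on trapped ions [7]. Jayakumar et al. [8] allow arbitrary readout noise but assume error-free unitaries. One gauge parameter then remains, and purity can fix it. Stark [9] uses rigidity theory to decide when prior knowledge determines the Gram matrix of several states and measurements. Self-testing [10] needs no assumption on the dimension, but it uses several settings and nearly ideal statistics. In the present work the local dimension is known, the local channels are arbitrary, and the admissible ranks are determined exactly.

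Our threshold resembles the Ledermann bound [11] of factor analysis, where a low-rank matrix is disturbed by additive diagonal noise. There, generic local identifiability is due to Shapiro [12] and generic global identifiability to Bekker and ten Berge [13]; see [14] for several channels. Our noise acts through a tensor product, so the output is not linear in it.

Two tools are borrowed. The principle that a second solution at a generic point must preserve a tangent space (Lemma 4) comes from global rigidity [15], [16] and tensor identifiability [17], and we adopt the word "stress" from the former. The dimension count in Lemma 2 follows Schofield's method for general representations of quivers [18]. The main new steps are Lemma 5, which recognizes matrix multiplication from the tangent space, and Lemma 6, which exchanges rank and corank.

## II. Notation, motivation and the multilinear framework

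### A. Notation

Throughout, $d\ge2$, and
$$\mathcal H=(\mathbb C^d)^{\otimes K},\qquad D=d^K,\qquad m=d^2-1,\qquad c=D-r,$$
where $1\le r\le D$. We write $M_d$ for the complex $d\times d$ matrices and $\mathfrak s$ for the traceless ones. A superscript $(i)$ means that an operator acts on the $i$-th factor.

The states of rank $r$ form a connected real-analytic manifold $\mathfrak D_r$ of dimension $D^2-c^2-1$. "Almost every" refers to its volume measure. Equivalently, it refers to the law of $XX^\dagger/\operatorname{tr}XX^\dagger$ for a complex Gaussian $D\times r$ matrix $X$.

A *channel* is a completely positive, trace-preserving map $W:M_d\to M_{d'}$. The output dimensions are arbitrary but fixed. A measurement with effects $E_y$ is the channel $X\mapsto\sum_y\operatorname{tr}(E_yX)|y\rangle\langle y|$. It is injective exactly when it is informationally complete.

Let $\mathcal G$ be the group of tuples $g=(g_1,\dots,g_K)$ of invertible linear maps on $M_d$ that preserve trace and Hermiticity. It acts through $g_1\otimes\dots\otimes g_K$. Let $\mathcal U\subset\mathcal G$ consist of the tuples with $g_i(X)=u_iXu_i^\dagger$ for all $i$, or $g_i(X)=u_iX^\top u_i^\dagger$ for all $i$, where the $u_i$ are unitary. Then
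$$\dim\mathcal G=Km(m+1),\qquad\dim\mathcal U=Km .$$

### B. Problem statement (standard formalism)

A state $\rho$ and channels $\mathbf W=(W_1,\dots,W_K)$ produce the output
$$\Theta(\rho,\mathbf W)=(W_1\otimes\dots\otimes W_K)\rho .$$
We ask which other pairs produce the same output. For $g\in\mathcal G$, the substitution
$$g\cdot(\rho,\mathbf W)=(g\rho,\ W_1g_1^{-1},\dots,W_Kg_K^{-1})\tag{1}$$
leaves $\Theta$ unchanged. Elements of $\mathcal U$ preserve the spectrum of $\rho$, and they play the role of the relabellings in [1].

Beyond $\mathcal U$, the group $\mathcal G$ has $Km^2$ parameters. The requirement that $g\rho$ again have rank $r$ imposes $c^2$ equations. This suggests comparing $c^2$ with $Km^2$. The count alone proves nothing about uniqueness, because the equations could be dependent or could have distant solutions. Example 2 shows that it can fail.

### C. Multilinear framework

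Most of the work is done with complex matrices. We identify the $D\times D$ matrices with $\mathcal M=\mathcal H\otimes\mathcal H$ through $\psi\phi^\top\leftrightarrow\psi\otimes\phi$. The symbols $\langle\cdot,\cdot\rangle$, $\perp$ and $\top$ refer to the standard *bilinear* forms. The variety of matrices of rank exactly $r$ is $Y_r$.

A linear map $X\mapsto\sum_jA_jXB_j^\top$ on $M_d$ is written $a=\sum_jA_j\otimes B_j$. On the $i$-th factor it acts as $a^{(i)}=\sum_jA_j^{(i)}\otimes B_j^{(i)}$. It has a unique decomposition
$$a=\lambda+A\otimes1+1\otimes B+J,\qquad\lambda\in\mathbb C,\quad A,B\in\mathfrak s,\quad J\in\mathfrak s\otimes\mathfrak s.\tag{2}$$
The left and right multiplications form the algebras $\mathcal L=M_d\otimes1$ and $\mathcal R=1\otimes M_d$. We put $\mathfrak m=\bigoplus_i(\mathfrak s\otimes\mathfrak s)^{(i)}$. This space has dimension $Km^2$ and satisfies $\mathfrak m^\top=\mathfrak m$.

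Let $G=GL(M_d)^K$. Let $G_0\subset G$ consist of the tuples with $g_i(X)=A_iXB_i$ for all $i$, or $g_i(X)=A_iX^\top B_i$ for all $i$. This subgroup is closed under $g\mapsto g^\top$. If $X\mapsto AXB$ preserves the trace, then $B=A^{-1}$. If it also preserves Hermiticity, then $A^\dagger A$ is a scalar. Hence
$$G_0\cap\mathcal G=\mathcal U.\tag{3}$$

A property holds *generically* on an irreducible variety if it holds on a nonempty Zariski-open subset. A scale-invariant property that holds generically on $Y_r$ holds for almost every state in $\mathfrak D_r$. Indeed, if a polynomial $f(X\tilde X^\top)$ is not identically zero, then neither is its restriction to $\tilde X=\bar X$.

## III. Definitions

**Definition 1.** A *quantum dependent component system* is a pair $(\rho,\mathbf W)$ consisting of a state on $\mathcal H$ and $K$ channels. Two systems are *equivalent* if they are related by (1) with $g\in\mathcal U$. An *explanation* of $(\rho,\mathbf W)$ is a system $(\rho',\mathbf W')$ with the same output and with $\operatorname{rank}\rho'\le\operatorname{rank}\rho$.

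**Definition 2.** A state $\rho$ is *deducible* if, for every choice of injective channels $\mathbf W$, every explanation of $(\rho,\mathbf W)$ is equivalent to it.

The competing channels need not be injective, and the competing state need not be generic. The observer also need not know $r$: for deducible $\rho$, the true system is the only one of least rank that fits the output.

**Definition 3.** A channel $W$ is *strictly noisy* if $W\circ h$ is a channel for every trace- and Hermiticity-preserving $h$ close to the identity.

Examples are channels with positive definite Choi matrix and measurements with positive definite effects. The remaining definitions are used in the proofs.

**Definition 4.** A *frame* of size $r$ is a triple $(\rho,U,\tilde U)$, where $U,\tilde U\subset\mathcal H$ are $r$-dimensional subspaces and $\rho\in U\otimes\tilde U$. Put
$$T=U\otimes\mathcal H+\mathcal H\otimes\tilde U,\qquad V=T+\mathfrak m\rho .$$
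The frame is *rigid* if the map $\mathfrak m\to\mathcal M/T$, $\xi\mapsto\xi\rho$, is injective. A *stress* is an element of $V^\perp\subset U^\perp\otimes\tilde U^\perp$.

The frames form a vector bundle $\mathfrak F_r$ over a product of Grassmannians, and rigidity is a Zariski-open condition on it. A matrix $\rho$ of rank $r$ has exactly one frame of size $r$, so $Y_r$ is open and dense in $\mathfrak F_r$. In this case we write $T_\rho$ and $V_\rho$, and $T_\rho$ is the tangent space of $Y_r$. Frames let us verify open conditions for rank $r$ on matrices of rank one.

The space $T$ has codimension $c^2$ and contains all left and all right multiples of $\rho$. By (2), $V$ contains $a^{(i)}\rho$ for every $a$ and $i$.

**Definition 5.** A tensor is *concise* if none of its $K$ factor spaces can be replaced by a proper subspace. We apply this to vectors in $\mathcal H$ and to matrices in $M_d^{\otimes K}$. A vector $\psi\in\mathcal H$ is *free* if $\mathbb C\psi+\sum_i\mathfrak s^{(i)}\psi$ has dimension $1+Km$.

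## IV. Main results, examples

**Theorem 1 (Uniqueness of solution).** *Let $K\ge4$ and $(K,d)\ne(4,2)$. If $c^2>K(d^2-1)^2$, then almost every state of rank $r=d^K-c$ is deducible.*

**Remark 1.** The exceptional states lie in a proper algebraic subset that does not depend on the channels. Since the statement is generic, it does not contain the theorem of [1], whose sources are special. The proof also covers four qubits with $r\le2$.

The inequality cannot be weakened.

**Theorem 2 (Sharpness).** *Fix injective, strictly noisy channels $\mathbf W$.*

*(a) If $c^2<Km^2$, then for almost every $\rho\in\mathfrak D_r$ the system $(\rho,\mathbf W)$ has uncountably many inequivalent explanations. For $K\ge4$, their states lie in uncountably many $\mathcal U$-orbits.*

*(b) If $K\ge4$ and $c^2=Km^2$, then for all $\rho$ in a nonempty open subset of $\mathfrak D_r$ there is an explanation that is not equivalent to $(\rho,\mathbf W)$.*

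Thus, for $K\ge4$ and $(K,d)\ne(4,2)$, almost every state of rank $r$ is deducible **if and only if**
$$r<d^K-\sqrt K\,(d^2-1).$$

**Example 1.** The largest admissible rank is $25$ of $32$ for five qubits, $64$ of $81$ for four qutrits, and $2^{100}-31$ for a hundred qubits. For $K\le2$ we always have $c^2<Km^2$. By Theorem 2(a), two agents almost never suffice, even for pure states.

With three agents the continuous ambiguity can already disappear.

**Theorem 3 (Finitely many explanations).** *Suppose that $K\ge4$ and $c^2\ge Km^2$, or that $K=3$, $d\ge3$ and $c\ge2m$. For almost every $\rho\in\mathfrak D_r$ and all injective $\mathbf W$, the explanations of $(\rho,\mathbf W)$ form finitely many equivalence classes.*

**Example 2 (Counting can mislead).** For pure states of three qubits, $c^2=49$ and $Km^2=27$. Nevertheless, almost every such state has uncountably many inequivalent explanations under injective, strictly noisy channels. We verify this after the proof of Theorem 2(a).

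Finally, small errors in the output cause only small errors in the answer. Distances are measured in Hilbert–Schmidt norms.

**Theorem 4 (Stability).** *Under the assumptions of Theorem 1, for almost every $\rho\in\mathfrak D_r$ and all injective $\mathbf W$, there is $\kappa=\kappa(\rho,\mathbf W)<\infty$ such that every system $(\rho',\mathbf W')$ with $\operatorname{rank}\rho'\le r$ satisfies*
$$\min_{g\in\mathcal U}\big\|(\rho',\mathbf W')-g\cdot(\rho,\mathbf W)\big\|\le\kappa\,\big\|\Theta(\rho',\mathbf W')-\Theta(\rho,\mathbf W)\big\| .$$

## V. Proofs

Besides textbook material we use one result, due to Elashvili, in the form given in [19, Theorem 1.3(d) and Lemma 3.1(b)].

**Fact.** *Let $n\ge3$ and $2\le d_1\le\dots\le d_n\le d_1\cdots d_{n-1}/2$, where $(d_1,\dots,d_n)$ is not of the form $(2,e,e)$. Then a generic $\psi\in\bigotimes_i\mathbb C^{d_i}$ has finite stabilizer in $\prod_iSL(d_i)$, and there is a nonconstant invariant polynomial.*

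For generic $\psi$, a relation $\sum_iA_i^{(i)}\psi=\lambda\psi$ with traceless $A_i$ is therefore trivial. A homogeneous invariant of positive degree that does not vanish at $\psi$ forces $\lambda=0$, and finiteness of the stabilizer forces $A_i=0$. In particular, generic vectors are free if $K\ge4$, or if $K=3$ and $d\ge3$. For $K\ge5$ the Fact also applies after the first two factors are merged into one of dimension $d^2$.

### A. Proof of Theorem 1

We first remove the channels from the problem and exclude infinitesimal deformations. We then prove uniqueness for large kernels. Finally we transfer it to small kernels by duality.

**Lemma 1.** *(a) Let $\rho$ be a concise state and let $\mathbf W$ be injective. Every system with the same output as $(\rho,\mathbf W)$ equals $g\cdot(\rho,\mathbf W)$ for a unique $g\in\mathcal G$. A generic $\rho\in Y_r$ is concise.*

*(b) If a state $\rho$ is rigid and $\xi\in\operatorname{Lie}\mathcal G$ satisfies $\xi\rho\in T_\rho$, then $\xi\in\operatorname{Lie}\mathcal U$.*

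*Proof.* (a) Let $(\rho',\mathbf W')$ have the same output. The smallest subspace that supports the output in the $i$-th factor is $\operatorname{ran}W_i$, of dimension $d^2$. It is contained in $\operatorname{ran}W_i'$. So $W_i'$ is injective with the same range, and $g_i=(W_i')^{-1}W_i$ is the only choice. These maps preserve trace and Hermiticity, and $g\rho=\rho'$ by injectivity.

Conciseness is an open condition. It holds for $\psi\otimes\psi\in\overline{Y_r}$ whenever $\psi$ is concise.

(b) By rigidity, the part $J$ of each $\xi_i$ in (2) vanishes. So $\xi_i(X)=AX+XB$. From $\operatorname{tr}\xi_i(X)=0$ we get $B=-A$. Preservation of Hermiticity makes $A+A^\dagger$ a scalar. Hence $\xi_i$ is the commutator with an anti-Hermitian matrix. ∎

By Lemma 1(a) and (3), Theorem 1 follows from the next statement, which is what we prove:

> $(\mathrm P_r)$ For generic $\rho\in Y_r$, every $g\in G$ with $\operatorname{rank}g\rho\le r$ belongs to $G_0$.

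**Step 1: rigidity.**

**Lemma 2.** *Let $K\ge4$ and $c^2\ge Km^2$. For generic $m$-dimensional subspaces $E_1,\dots,E_K,\tilde E_1,\dots,\tilde E_K$ of $\mathbb C^c$, the sum $\sum_iE_i\otimes\tilde E_i$ is direct. If $c^2>Km^2$, some nondegenerate bilinear form on $\mathbb C^c$ vanishes on every $E_i\times\tilde E_i$.*

*Proof.* Let $\mathcal X$ be the product of the $2K$ Grassmannians. Let $h$ be the generic dimension of the space of forms $\omega$ that vanish on all $E_i\times\tilde E_i$. Then $h\ge c^2-Km^2$, and equality means that the sum is direct. If $h=0$ we are done.

Otherwise, the pairs consisting of a generic configuration and such a form make up a vector bundle $\mathcal S$. It is irreducible of dimension $\dim\mathcal X+h$. At a generic point of $\mathcal S$, let $N$ and $\tilde N$ be the left and right kernels of $\omega$, of dimension $s<c$. The bundle is preserved by permuting the indices and by exchanging the two sides. Hence
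$$\dim(E_i\cap N)=\dim(\tilde E_i\cap\tilde N)=e$$
for a single number $e$.

The images of $E_i$ in $\mathbb C^c/N$ and of $\tilde E_i$ in $\mathbb C^c/\tilde N$ are orthogonal under a perfect pairing. Therefore
$$2(m-e)\le c-s.\tag{4}$$
The $m$-planes that meet a given $s$-plane in dimension $e$ have codimension $e(c-s-m+e)$. A generic tuple $(E_1,\dots,E_K)$ admits such an $N$, so
$$s(c-s)\ge Ke(c-s-m+e)\ge Ke(c-s)/2.\tag{5}$$
Thus $e\le2s/K$, and $Ke^2\le4s^2/K\le s^2$.

Now fix $\omega$, and let $P,\tilde P$ be basis matrices of $E_i,\tilde E_i$. The differential of the equations $P^\top\omega\tilde P=0$ is $\delta P^\top\omega\tilde P+P^\top\omega\,\delta\tilde P$. Its image consists of all forms on $E_i\times\tilde E_i$ that vanish on $(E_i\cap N)\times(\tilde E_i\cap\tilde N)$, so it has rank $m^2-e^2$. The forms of corank $s$ have dimension $c^2-s^2$. Hence
$$\dim\mathcal X+h\le c^2-s^2+\dim\mathcal X-K(m^2-e^2).$$
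This reads $h\le c^2-Km^2-(s^2-Ke^2)$. It follows that $h=c^2-Km^2$ and $s^2=Ke^2$.

If $s>0$, the last equality forces $K=4$, $e=s/2$, and equality in (5) and (4). Then $c=2m$, so $c^2=Km^2$. Hence $s=0$ whenever $c^2>Km^2$. ∎

**Lemma 3.** *Under the assumptions of Theorem 3, a generic $\rho\in Y_r$ is rigid.*

*Proof.* Take free vectors $\psi,\phi$ and generic linear maps $\pi,\tilde\pi:\mathcal H\to\mathbb C^c$ with $\pi\psi=\tilde\pi\phi=0$. They are surjective since $c<D$. For the frame $(\psi\otimes\phi,\ker\pi,\ker\tilde\pi)$, the map $\pi\otimes\tilde\pi$ identifies $\mathcal M/T$ with $\mathbb C^c\otimes\mathbb C^c$. The $i$-th summand of $\mathfrak m$ is carried onto $E_i\otimes\tilde E_i$, where
$$E_i=\pi(\mathfrak s^{(i)}\psi),\qquad\tilde E_i=\tilde\pi(\mathfrak s^{(i)}\phi).$$
By freeness these are generic $m$-planes. Lemma 2 shows that the frame is rigid; for $K=3$, apply it to four pairs and discard one. Rigidity is open, and $\mathfrak F_r$ is irreducible. ∎

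**Step 2: a second solution preserves $V$.**

**Lemma 4.** *Suppose that a generic $\rho\in Y_r$ is rigid. Then for generic $\rho\in Y_r$ and every $g\in G$ with $\operatorname{rank}g\rho\le r$, the matrix $g\rho$ has rank $r$, is rigid, and satisfies $V_{g\rho}=gV_\rho$.*

*Proof.* For each $s\le r$, partition $\{(g,\rho)\in G\times Y_r:\operatorname{rank}g\rho=s\}$ into finitely many smooth, locally closed subvarieties. By generic smoothness, there is a dense open subset of $Y_r$ over which all their projections to $Y_r$ are submersions. Take a rigid $\rho$ in this subset, and let $\operatorname{rank}g\rho=s\le r$.

Every $\delta\in T_\rho$ lifts to a tangent vector of the piece that contains $(g,\rho)$. So there is $\xi=\sum_ia_i^{(i)}$ with
$$g(\xi\rho+\delta)\in T_{g\rho}.$$
For every $\xi$ of this form, $g\xi g^{-1}$ has the same form, and hence $g\xi\rho\in V_{g\rho}$. Therefore $gV_\rho\subset V_{g\rho}$. Comparing dimensions gives
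$$D^2-c^2+Km^2=\dim V_\rho\le\dim V_{g\rho}\le D^2-(D-s)^2+Km^2 .$$
Since $s\le r$, equality holds throughout. ∎

**Step 3: large kernels.** Put $K_*=\max\{K,5\}$. The next lemma shows that $V_\rho$ distinguishes one-sided multiplications from all other local maps.

**Lemma 5.** *Let $K\ge4$ and $c\ge K_*m-1$. A generic $\rho\in Y_r$ has the following property. If $i\ne j$, and $a,b$ are nonscalar linear maps on $M_d$ with $a^{(i)}b^{(j)}\rho\in V_\rho$, then $a,b\in\mathcal L$ or $a,b\in\mathcal R$.*

*Proof.* By symmetry we may take $(i,j)=(1,2)$. The matrices with the property form a constructible set. It therefore suffices to prove the property on a nonempty Euclidean-open subset of $\mathfrak F_r$.

*A special frame.* Fix a linear bijection $A\mapsto p_A$ from $\mathfrak s$ to the polynomials in $x$ of degree less than $m$. Put $k=K_*-2$. We construct $\psi\in\mathcal H$, vectors $l_1,\dots,l_K\in\mathbb C^k$ and linear maps
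$$\pi':\mathcal H\to\mathbb C^k\otimes\mathfrak s,\qquad\pi'':\mathcal H\to\mathbb C[x]_{\le2m-2}$$
with the following properties, for all $A,B\in\mathfrak s$.

1. $\pi'\psi=0$, $\pi''\psi=0$, and $\pi''(A^{(i)}\psi)=0$ for all $i$.
2. $\pi''(A^{(1)}B^{(2)}\psi)=p_Ap_B$.
3. $\pi'(A^{(i)}\psi)=l_i\otimes\theta_i(A)$, where $\theta_i$ is the identity or the transposition, and $\theta_1=\theta_2=\mathrm{id}$.
4. The $K+2$ tensors $l_i\otimes l_i$, $l_1\otimes l_2$ and $l_2\otimes l_1$ are linearly independent.

In all cases $l_1=e_1$ and $l_2=e_2$ are standard basis vectors.

For $K\ge5$, take $\psi$ generic. By the Fact, applied with the first two factors merged, the values in 1–3 can be prescribed independently. Choose $l_3,\dots,l_K$ distinct among the vectors $e_j$ with $j\ge3$ and $e_j+e_l$ with $j<l$ and $(j,l)\ne(1,2)$. There are enough of them, since $k(k+1)/2-1\ge K$. Property 4 follows by inspecting the off-diagonal entries and then the diagonal ones.

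For $K=4$, take
$$\psi=\sum_{j,l=1}^d\big(2|jl\rangle+|lj\rangle\big)\otimes|jl\rangle .$$
Let $F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$. Since $(2+F)^{-1}=(2-F)/3$, the map $X\mapsto X^{(12)}\psi$ identifies $M_d\otimes M_d$ with $\mathcal H$. Under this identification $X^{(34)}\psi$ becomes $(2+F)X^\top(2-F)/3$. Put $C_A=[F,A\otimes1]=-[F,1\otimes A]$. Then
$$(A^\top)^{(3)}\psi=\tfrac13(4A\otimes1-1\otimes A+2C_A),\qquad(A^\top)^{(4)}\psi=\tfrac13(-A\otimes1+4\cdot1\otimes A-2C_A).$$
The tensor $C_A$ is antisymmetric. Both of its partial traces vanish, so it lies in $\mathfrak s\otimes\mathfrak s$. The map $A\mapsto C_A$ is injective on $\mathfrak s$.

Let $\pi''$ vanish on $\mathbb C1+\mathfrak s\otimes1+1\otimes\mathfrak s$, and let it send $A\otimes B$ to $p_Ap_B$. It kills $C_A$, because multiplication of polynomials is symmetric. Let $\pi'$ be any linear map that sends $1$, $A\otimes1$, $1\otimes A$, $C_A$ to $0$, $e_1\otimes A$, $e_2\otimes A$, $e_3\otimes A$, respectively. Then 1–3 hold with $3l_3=(4,-1,2)$ and $3l_4=(-1,4,-2)$. Property 4 holds because the third rows of $l_3\otimes l_3$ and $l_4\otimes l_4$ are independent.

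The target of $\pi=(\pi',\pi'')$ has dimension $K_*m-1\le c$. So there is an $r$-dimensional space $U$ with $\psi\in U\subset\ker\pi$. Consider the frame $(\rho_0,U,U)$ with $\rho_0=\psi\otimes\psi$. The map $\pi\otimes\pi$ kills $T$ and carries $\mathfrak m\rho_0$ onto
$$Q=\bigoplus_i(l_i\otimes\mathfrak s)\otimes(l_i\otimes\mathfrak s).$$
This space has dimension $Km^2$, so the frame is rigid.

*An inequality at this frame.* Adding scalars to $a$ or $b$ does not change $a^{(1)}b^{(2)}\rho$ modulo $V$. So write
$$a=A\otimes1+1\otimes B+J,\qquad b=A'\otimes1+1\otimes B'+J'$$
as in (2). The product $a^{(1)}b^{(2)}\rho$ has nine terms. Those containing $A,A'$ and $B,B'$ are one-sided multiples of $\rho$, and they lie in $T$ for every frame. We measure the other seven by
$$\nu=\|J\|\|J'\|+\|A\|\|J'\|+\|J\|\|A'\|+\|B\|\|J'\|+\|J\|\|B'\|+\|A\|\|B'\|+\|B\|\|A'\| .$$
Let $\Delta$ be the distance from $a^{(1)}b^{(2)}\rho_0$ to $V$. We claim that $\nu=O(\Delta)$, with a constant independent of $a$ and $b$.

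The image of $a^{(1)}b^{(2)}\rho_0$ under $\pi\otimes\pi$ is within $O(\Delta)$ of $Q$. Regard $J$ and $J'$ as polynomials in $x,y$. A product of nonzero polynomials is nonzero. By compactness, $\|f\|\|f'\|=O(\|ff'\|)$ for polynomials of bounded degree. We examine the four components in turn.

- The component $\pi''\otimes\pi''$ equals $J(x,y)J'(x,y)$. Hence $\|J\|\|J'\|=O(\Delta)$.
- Up to $O(\|J\|\|J'\|)$, the component $\pi''\otimes\pi'$ equals $p_A(x)J'(x,y)\,l_2+J(x,y)p_{A'}(x)\,l_1$. Hence $\|A\|\|J'\|+\|J\|\|A'\|=O(\Delta)$.
- In the same way, the component $\pi'\otimes\pi''$ gives $\|B\|\|J'\|+\|J\|\|B'\|=O(\Delta)$.
- Up to the five terms already bounded, the component $\pi'\otimes\pi'$ equals $(l_1\otimes A)\otimes(l_2\otimes B')+(l_2\otimes A')\otimes(l_1\otimes B)$. Property 4 gives $\|A\|\|B'\|+\|B\|\|A'\|=O(\Delta)$.

This proves the claim.

*Nearby frames.* These are also rigid, so $V$ has constant dimension and varies continuously. The two one-sided terms stay in $V$. The projections of the other seven to the Hermitian complement of $V$ change by at most $\varepsilon\nu$, where $\varepsilon$ tends to zero as the frame approaches $(\rho_0,U,U)$. So $\nu=O(\Delta)$ holds on a neighbourhood.

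On this neighbourhood, $a^{(1)}b^{(2)}\rho\in V$ implies $\nu=0$. As $a,b\ne0$, this gives $J=J'=0$. If $A\ne0$, then $B'=0$, so $A'\ne0$ and $B=0$. If $A=0$, then $B\ne0$, so $A'=0$. Thus $a,b\in\mathcal L$ or $a,b\in\mathcal R$. ∎

We can now prove $(\mathrm P_r)$ for $K\ge4$ and $c\ge K_*m-1$. Let $\rho$ be generic in the sense of Lemmas 4 and 5, and let $\operatorname{rank}g\rho\le r$. For nonscalar $A,A'\in M_d$ and $i\ne j$, put
$$a=g_i^{-1}(A\otimes1)g_i,\qquad b=g_j^{-1}(A'\otimes1)g_j .$$
Then $g\,a^{(i)}b^{(j)}\rho$ is a left multiple of $g\rho$, so it lies in $V_{g\rho}=gV_\rho$. By Lemma 5, $a$ and $b$ both lie in $\mathcal L$ or both lie in $\mathcal R$.

These two algebras share only the scalars, and $A,A',i,j$ are arbitrary. Hence $g_i^{-1}\mathcal Lg_i=\mathcal L$ for all $i$, or $g_i^{-1}\mathcal Lg_i=\mathcal R$ for all $i$. Every automorphism of $\mathcal L\cong M_d$ is inner, and the commutant of $\mathcal L$ is $\mathcal R$. So in the first case $g_i(X)=A_iXB_i$. The second case reduces to the first after composing with the transposition. Thus $g\in G_0$.

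**Step 4: small kernels.** The assumptions of Theorem 1 imply
$$K_*m\le D/2.\tag{6}$$
For $K=4$ this reads $10(d^2-1)\le d^4$, which holds for $d\ge3$. For $K\ge5$ it follows from $6K\le2^K$ if $d=2$, and from $2K\le3^{K-2}$ if $d\ge3$.

A matrix with a small kernel has stresses of small rank. We show that such a stress can be generic.

**Lemma 6.** *Under the assumptions of Theorem 1, let $c<D/2$. For all dense Zariski-open sets $Y'\subset Y_r$ and $Y''\subset Y_c$, some $\rho\in Y'$ has a stress in $Y''$.*

*Proof.* We first find a free $\psi$ and a concise $\alpha$ with $\alpha\perp M_d^{(i)}\psi$ for all $i$. Without the requirement of conciseness, such pairs form a vector bundle of total dimension $2D-Km-1$. It is invariant under permutations of the factors. So at its generic point, $\alpha$ has the same rank $e\ge1$ in every factor.

The tensors with all ranks equal to $e$ form a set of dimension at most $e^K+Ke(d-e)$. For each of them, $\sum_iM_d^{(i)}\alpha$ has dimension at least $1+Ke(d-e)$. To see this, use $\alpha$ itself and the maps from the $i$-th support of $\alpha$ to a complement. The vector $\psi$ is orthogonal to this space. Therefore $2D-Km-1\le e^K+D-1$, that is,
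$$d^K-e^K\le Km .$$
This forces $e=d$. Indeed, $2^K-1>3K$ for $K\ge4$, and $d^K-(d-1)^K>K(d-1)^3\ge Km$ for $d\ge3$.

Fix such $\psi$ and $\alpha$. Choose $\alpha_1,\dots,\alpha_c\in\psi^\perp$, a vector $\phi\ne0$ and $\beta_1,\dots,\beta_c\in\phi^\perp$. These choices form an irreducible variety, and a generic choice has the following properties.

1. The frame of $\psi\otimes\phi$ with $U=\operatorname{span}(\alpha_l)^\perp$ and $\tilde U=\operatorname{span}(\beta_l)^\perp$ is rigid. It has a stress $\Omega=\sum_{j,l}\omega_{jl}\,\alpha_j\otimes\beta_l$ with $\omega$ invertible. This follows from Lemma 2, as in the proof of Lemma 3.
2. The space $\operatorname{span}(\beta_l)+\sum_i\mathfrak s^{(i)}\beta_1$ has dimension $c+Km$. This holds because every tuple $(\beta_l)$ occurs, a generic $\beta_1$ is free, and $c+Km\le D$ by (6).
3. For each $i$, the vectors $\alpha_1,\dots,\alpha_c$ are independent modulo $M_d^{(i)}\alpha\subset\psi^\perp$. This holds because $c+d^2<D$.

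After a change of basis in $\operatorname{span}(\alpha_l)$, we have $\Omega=\sum_l\alpha_l\otimes\beta_l$. Replace $\alpha_1$ by $\alpha_1+t\alpha$, and call the new left space $U_t$. The restrictions of the functionals $\langle\alpha_l,\cdot\rangle$ to $\sum_iM_d^{(i)}\psi$ do not change. So $(\psi\otimes\phi,U_t,\tilde U)$ is rigid for every $t$, and it has the stress
$$\Omega_t=\Omega+t\,\alpha\otimes\beta_1 .$$
As $t\to\infty$, the frame $(\Omega_t/t,\,U_t^\perp,\,\tilde U^\perp)\in\mathfrak F_c$ converges to
$$\big(\alpha\otimes\beta_1,\ \operatorname{span}(\alpha,\alpha_2,\dots,\alpha_c),\ \tilde U^\perp\big).$$
This limit is rigid. On the left, each $\mathfrak s^{(i)}\alpha$ keeps dimension $m$ in the quotient, by property 3 and conciseness. On the right, the spaces $\mathfrak s^{(i)}\beta_1$ keep dimension $m$ and stay independent, by property 2. For large $t$ we have thus found a rigid frame with a rigid stress.

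Now consider the manifold of quadruples $(U,\tilde U,\rho,\Omega)$ with $\rho\in U\otimes\tilde U$ and $\Omega\in U^\perp\otimes\tilde U^\perp$. The stress condition is the vanishing of
$$\mu(\rho,\Omega)=\big(\xi\mapsto\langle\xi\rho,\Omega\rangle\big)\in\mathfrak m^* .$$
At the point just found, $\partial\mu/\partial\Omega$ is surjective because the frame of $\rho$ is rigid. Since $\mathfrak m^\top=\mathfrak m$, the derivative $\partial\mu/\partial\rho$ is surjective because the frame of $\Omega$ is rigid.

Near this point, $\{\mu=0\}$ is therefore a complex manifold, and its projections to $\mathfrak F_r$ and $\mathfrak F_c$ are both submersions. The preimages of $Y'$ and $Y''$ are open and dense in it, so they meet. ∎

It remains to prove $(\mathrm P_r)$ when $c^2>Km^2$ and $c<K_*m-1$. By (6), $c<D/2$ and $r>K_*m$. Step 3 therefore gives $(\mathrm P_c)$. Let $Y''\subset Y_c$ be a dense open set on which its conclusion holds.

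Suppose that $(\mathrm P_r)$ fails. The matrices $\rho$ that admit some $g\notin G_0$ with $\operatorname{rank}g\rho\le r$ form a constructible set, which is then dense. It contains a dense open set $Y'$ on which the conclusion of Lemma 4 also holds. By Lemma 6, some $\rho\in Y'$ has a stress $\Omega\in Y''$. For the corresponding $g\notin G_0$,
$$(g^\top)^{-1}\Omega\in(gV_\rho)^\perp=V_{g\rho}^\perp\subset T_{g\rho}^\perp .$$
Since $g\rho$ has rank $r$, the matrix $(g^\top)^{-1}\Omega$ has rank at most $c$. By $(\mathrm P_c)$ we get $(g^\top)^{-1}\in G_0$, and hence $g\in G_0$. This contradiction proves Theorem 1. ∎

### B. Proof of Theorem 2

Suppose that $g\in\mathcal G$ is close to the identity and that $g\rho\in\mathfrak D_r$. Then $g\cdot(\rho,\mathbf W)$ is an explanation, because $\mathbf W$ is strictly noisy. Since $\mathbf W$ is injective, different cosets $\mathcal Ug$ give inequivalent explanations.

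We use the following elements of the Lie algebra. For a basis $A_1,\dots,A_m$ of $\mathfrak s$ and a Hermitian $m\times m$ matrix $\eta$, put
$$\xi_\eta(X)=\sum_{j,l}\eta_{jl}\Big(A_jXA_l^\dagger-\tfrac12A_l^\dagger A_jX-\tfrac12XA_l^\dagger A_j\Big).\tag{7}$$

*Part (a).* Consider the map $(g,\sigma)\mapsto g^{-1}\sigma$ on $\mathcal G\times\mathfrak D_r$. The rank of its differential depends only on $\sigma$. By analyticity it is maximal on an open set of full measure. For $\rho$ in this set, the constant rank theorem shows that the $g$ near the identity with $g\rho\in\mathfrak D_r$ contain a manifold with tangent space
$$\{\xi\in\operatorname{Lie}\mathcal G:\xi\rho\in T_\rho\}.\tag{8}$$
Its dimension is at least $Km(m+1)-c^2>Km$. It therefore meets uncountably many cosets of $\mathcal U$.

Now let $K\ge4$ and let $\psi$ be free. By (2), the equation $\sum_ia_i^{(i)}(\psi\otimes\psi)=0$ forces all $a_i$ to be scalars. By semicontinuity the same holds for generic $\rho\in Y_r$. The stabilizer of $\rho$ in $\mathcal G$ is then an algebraic group with zero Lie algebra, so it is finite. Each $\mathcal U$-orbit of states therefore arises from only finitely many cosets. ∎

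*Example 2.* A generic three-qubit vector has the form $\psi=(h_1\otimes h_2\otimes h_3)(|000\rangle+|111\rangle)$ with invertible $h_i$ [20]. Put $Z_i=h_i\operatorname{diag}(1,-1)h_i^{-1}$. Then $Z_1^{(1)}\psi=Z_2^{(2)}\psi$. On factors $1$ and $2$, take the maps (7) whose first terms are $Z_1XZ_1^\dagger$ and $-Z_2XZ_2^\dagger$. Their sum lies in (8) but not in $\operatorname{Lie}\mathcal U$. So (8) has dimension greater than $Km$, and the first paragraph of part (a) applies.

*Part (b).* Let $\psi$ be a free unit vector, and let $\mathcal H_0$ be its Hermitian orthogonal complement. Let the columns of $P_i:\mathbb C^m\to\mathcal H_0$ be the projections of the vectors $A_j^{(i)}\psi$. For a tuple $\eta=(\eta_1,\dots,\eta_K)$ of Hermitian matrices, put
$$N(\eta)=\sum_iP_i\eta_iP_i^\dagger,\qquad g_\eta=(\mathrm{id}+\xi_{\eta_1},\dots,\mathrm{id}+\xi_{\eta_K}).$$
The $Km$ columns of the $P_i$ are independent, and $2c\le Km$. So we can choose $\eta^*$ such that $N=N(\eta^*)$ has exactly $c$ positive and $c$ negative eigenvalues.

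For $\Gamma:\mathcal H_0\to\mathbb C^c$, the map $\eta\mapsto\Gamma N(\eta)\Gamma^\dagger$ acts between spaces of equal dimension. Its determinant is a polynomial in $(\Gamma,\bar\Gamma)$, which is nonzero by Lemma 2. The condition $\Gamma N\Gamma^\dagger<0$ defines a nonempty open set. Hence there is a $c$-dimensional subspace $C\subset\mathcal H_0$ such that $N$ is negative definite on $C$, and $\eta\mapsto N(\eta)|_C$ is a bijection onto the Hermitian forms on $C$.

Decompose $\mathcal H_0=C\oplus C_+\oplus\ker N$ orthogonally with respect to the form $N$. Then $N$ is positive definite on $C_+$, and $\dim C_+=c$. With a positive definite form $I$ on $\ker N$, define
$$\sigma=(-N|_C)\oplus0\oplus I,\qquad\text{so that}\qquad\sigma+N=0\oplus N|_{C_+}\oplus I .$$
Both forms are positive semidefinite of corank $c$, and the second has kernel $C$. For $t>0$, the matrix $\rho_t=\psi\psi^\dagger+t\sigma$ is positive semidefinite of rank $r$.

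The Schur complement of the $\psi$-entry in $g_{t\eta}\rho_t$ has the form $tS(t,\eta)$, where $S$ is smooth near $t=0$ and
$$S(0,\eta)=\sigma+N(\eta).$$
At $\eta^*$, this map meets the manifold of positive semidefinite forms of corank $c$. The intersection is transversal, since the normal space consists of the Hermitian forms on $C$.

By the implicit function theorem, for small $t>0$ the map $\eta\mapsto g_{t\eta}\rho_t$ meets the positive semidefinite matrices of rank $r$ transversally, at some $\eta$ near $\eta^*$. This persists when $\rho_t$ is perturbed. So every $\rho\in\mathfrak D_r$ near $\rho_t/\operatorname{tr}\rho_t$ satisfies $g_{t\eta}\rho\in\mathfrak D_r$ for some $\eta$ near $\eta^*$.

Some $\eta_i$ has a negative eigenvalue. Since $t\eta_i$ is a principal block of the Choi matrix of $\mathrm{id}+\xi_{t\eta_i}$ in the basis $1,A_1,\dots,A_m$, this map is not completely positive. Elements of $\mathcal U$ near the identity are completely positive. Hence $g_{t\eta}\notin\mathcal U$. ∎

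### C. Proof of Theorem 3

Let $\rho$ be concise and generic in the sense of Lemma 4, which applies by Lemma 3. By Lemma 1(a), it suffices to show that
$$S=\{g\in\mathcal G:\operatorname{rank}g\rho\le r\}$$
consists of finitely many cosets $\mathcal Ug$.

For $g\in S$, the Hermitian matrix $\sigma=g\rho$ is rigid of rank $r$. Near $\sigma$, the rank condition is the vanishing of a Schur complement $\Phi$. By Lemma 1(b), whose proof does not use positivity, the differential of $h\mapsto\Phi(h\sigma)$ at the identity has kernel $\operatorname{Lie}\mathcal U$. On a small slice transversal to $\mathcal U$ this map is an immersion, so it vanishes only at the identity.

Thus every coset in $S$ is open in $S$, and hence also closed. The semialgebraic set $S$ has finitely many connected components. ∎

### D. Proof of Theorem 4

Almost every $\rho$ is concise, rigid and deducible. Fix such a state and put $x=(\rho,\mathbf W)$. Let $\mathcal P$ be the manifold of pairs consisting of a state of rank $r$ and $K$ injective maps that preserve trace and Hermiticity. The compact group $\mathcal U$ acts isometrically on $\mathcal P$ and leaves $\Theta$ invariant.

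Suppose that $(\delta\rho,\delta\mathbf W)$ lies in the kernel of $d\Theta_x$. In the $i$-th output factor, pass to the quotient by $\operatorname{ran}W_i$. Only the term containing $\delta W_i$ survives. Conciseness of $\rho$ and injectivity of the other channels give $\operatorname{ran}\delta W_i\subset\operatorname{ran}W_i$.

Hence $\delta W_i=W_i\xi_i$ for some $\xi\in\operatorname{Lie}\mathcal G$, and $\xi\rho=-\delta\rho\in T_\rho$. By Lemma 1(b), $\xi\in\operatorname{Lie}\mathcal U$. So the kernel of $d\Theta_x$ is the tangent space of the orbit $\mathcal U\cdot x$.

On a small slice through $x$ transversal to the orbit, $\Theta$ is therefore an immersion, and it satisfies $\|y-x\|\le\kappa'\|\Theta(y)-\Theta(x)\|$. The translates of the slice under $\mathcal U$ cover a neighbourhood of the orbit. Systems of rank at most $r$ that are close to the orbit belong to $\mathcal P$. This proves the inequality within some distance $\varepsilon>0$ of the orbit.

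The systems of rank at most $r$ at distance at least $\varepsilon$ from the orbit form a compact set. By deducibility, $\|\Theta(y)-\Theta(x)\|$ is bounded below by a positive number on this set. Enlarging the constant completes the proof. ∎

## VI. Appendix: estimation from finitely many observations

Let the channels be informationally complete measurements, so that the output is a probability distribution $q$. Let $\hat q$ be the empirical distribution of $n$ independent observations. Then $\mathbb E\|\hat q-q\|_2\le n^{-1/2}$, and changing one observation changes $\|\hat q-q\|_2$ by at most $\sqrt2/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|\hat q-q\|_2\le\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt n}.$$

Choose a system of rank at most $r$ whose output is closest to $\hat q$. Its output is within $2\|\hat q-q\|_2$ of $q$. Under the assumptions of Theorem 4, it recovers the state and all $K$ measurements, up to equivalence, with error at most
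$$2\kappa\,\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt n}.$$
The same bound holds for the ordered eigenvalues $p$, by the Hoffman–Wielandt inequality.

If the observations come from a distribution within $\varepsilon$ of $q$, the bound grows by at most $2\kappa\varepsilon$. The kernel of the source and the independence of the agents therefore need only hold approximately.

## VII. Open problems

*Three agents.* For $d\ge3$ we have finitely many explanations when $c\ge2m$, and a continuum when $c<\sqrt3\,m$. We have not settled the range in between, and we have not proved uniqueness. Lemma 5 fails for three agents, because nonscalar maps on two factors can jointly annihilate $\rho$.

*Four qubits.* For ranks $3\le r\le9$ we have proved finiteness but not uniqueness.

*Computation.* Our constant $\kappa$ is not explicit, and the fit in Section VI is not a convex problem. An efficient algorithm and bounds on $\kappa$ for typical states would be valuable.

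*Structured sources.* Thermal or tensor-network descriptions of a many-body source place it in a null set of $\mathfrak D_r$ or remove its kernel altogether. It remains to be seen when such sources can be deduced from marginals of bounded size.

## References

[1] J. Nötzel and W. Swetly, "Deducing truth from correlation," *IEEE Trans. Inf. Theory* 62 (2016). arXiv:1412.5831.

[2] H. Barnum, C. M. Caves, C. A. Fuchs, R. Jozsa and B. Schumacher, "Noncommuting mixed states cannot be broadcast," *Phys. Rev. Lett.* 76 (2016 reprints aside, 1996), 2818.

[3] J. B. Kruskal, "Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.* 18 (1977), 95–138.

[4] E. S. Allman, C. Matias and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.* 37 (2009), 3099–3132.

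[5] A. M. Brańczyk, D. H. Mahler, L. A. Rozema, A. Darabi, A. M. Steinberg and D. F. V. James, "Self-calibrating quantum state tomography," *New J. Phys.* 14 (2012), 085003.

[6] I. Roth, J. Wilkens, D. Hangleiter and J. Eisert, "Semi-device-dependent blind quantum tomography," *Quantum* 7 (2023), 1053.

[7] L. M. Jeanette, J. Wilkens, I. Roth, A. Than, A. M. Green, D. Hangleiter and N. M. Linke, "Blind calibration of a quantum computer," arXiv:2501.05355.

[8] A. Jayakumar, S. Chessa, C. Coffrin, A. Y. Lokhov, M. Vuffray and S. Misra, "Universal framework for simultaneous tomography of quantum states and SPAM noise," *Quantum* 8 (2024), 1426.

[9] C. Stark, "Global completability with applications to self-consistent quantum tomography," arXiv:1209.6499.

[10] I. Šupić and J. Bowles, "Self-testing of quantum systems: a review," *Quantum* 4 (2020), 337.

[11] W. Ledermann, "On the rank of the reduced correlational matrix in multiple-factor analysis," *Psychometrika* 2 (1937), 85–93.

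[12] A. Shapiro, "Identifiability of factor analysis: some results and open problems," *Linear Algebra Appl.* 70 (1985), 1–7.

[13] P. A. Bekker and J. M. F. ten Berge, "Generic global identification in factor analysis," *Linear Algebra Appl.* 264 (1997), 255–263.

[14] G. Stanton, D. Ramírez, I. Santamaria, L. Scharf and H. Wang, "Multi-channel factor analysis: identifiability and asymptotics," arXiv:2407.18896.

[15] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.* 33 (2005), 549–563.

[16] S. J. Gortler, A. D. Healy and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.* 132 (2010), 897–939.

[17] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.* 33 (2012), 1018–1037.

[18] A. Schofield, "General representations of quivers," *Proc. London Math. Soc.* 65 (1992), 46–64.

[19] J. Bryan, Z. Reichstein and M. Van Raamsdonk, "Existence of locally maximally entangled quantum states via geometric invariant theory," *Ann. Henri Poincaré* 19 (2018). arXiv:1708.01645.

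[20] W. Dür, G. Vidal and J. I. Cirac, "Three qubits can be entangled in two inequivalent ways," *Phys. Rev. A* 62 (2000), 062314.
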